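# Sharing the Scan: Almost-Linear-Time Traffic Engineering in Dense Networks for up to $n^{1/3}$ Commodities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The controller of a hybrid software defined network (H-SDN) chooses sources and paths so as to minimize the largest link utilization. If the requests form $K$ commodities in a directed network with $n$ nodes and $m$ links, the fastest published approximation schemes need about $mK$ time. We give a randomized scheme that outputs explicit $(1+\epsilon)$-optimal flows in time $(n^2+Kn^{5/3}+N)\,n^{o(1)}\epsilon^{-O(1)}$. Here $N$ is the size of the request list, and capacities and demands are polynomially bounded integers. For fixed $\epsilon$, dense networks with up to $n^{1/3}$ commodities are therefore solved in almost-linear time, with or without background traffic. The exponent $1/3$ uses a 2026 preprint on rectangular matrix multiplication. Earlier refereed bounds give $0.24$.**

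***Index Terms*—Traffic engineering, hybrid SDN, concurrent flow, source redirection, matrix multiplication**

## I. Introduction

### A. The Cost of a Scheduling Cycle

In an H-SDN, centrally routed traffic shares links with legacy traffic. A request names a node and an object, and any replica of the object may serve it. He and Song [1] posed the joint choice of replicas and paths in two forms. The *barrier mode* reserves capacity for the controller, and the *hybrid mode* routes on top of a known background load.

Their main result, Theorem 3 of [1], is a $(1+\epsilon)$-approximation for the barrier mode. Up to logarithmic factors, it takes time $(\epsilon^{-2}+\log r)\,m\,(n\log n+m+r_{\max})$ for $r$ requests with at most $r_{\max}$ per node.

### B. One Scan per Commodity

Requests can be grouped into commodities by object or by requesting node. Later flow algorithms take time almost linear in $m$ for each commodity. Yet some optimal routing is sparse, with few commodities on a typical link. We ask whether such a routing can be found without every commodity examining every link.

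Table I. Running times for fixed $\epsilon$, omitting $n^{o(1)}$ factors and terms for the request list.

| Scheme | Time | $m=\Theta(n^2)$, $K=n^{1/3}$ |
|---|---|---|
| He and Song [1] | $m^2$ | $n^4$ |
| Mądry [5] | $mn$ | $n^3$ |
| Chen, Graur and Sidford [6] | $mK$ | $n^{7/3}$ |
| This paper | $n^2+Kn^{5/3}$ | $n^2$ |

### C. Contributions

Our main result, Theorem 2, is the last row of Table I. It holds with high probability on any directed network with polynomially bounded integer data, using the matrix multiplication bound of [21]. For fixed $\epsilon$, it improves on the other rows whenever $m$ exceeds $\max\{n^{5/3},n^2/K\}$ by a polynomial factor. It gives no gain on sparser networks, and its power of $1/\epsilon$ is larger than theirs.

The main new tool is an audit by which each link finds the few commodities that need it. All commodities are audited together through matrix products.

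Theorem 3 carries the bound over to the hybrid mode.

Section II reviews earlier work, Section III outlines the design, and Section IV fixes the model. Sections V and VI treat the two modes, and Section VII concludes.

## II. Related Works

The scheme of [1] descends from the length-function methods of Garg and Könemann [2], Fleischer [3] and Karakostas [4]. So does our outer loop. Mądry [5] accelerated these methods with dynamic shortest paths. The closest result to ours is the $m^{1+o(1)}K/\epsilon$ bound of Chen, Graur and Sidford [6]. Kolmogorov [7] gives a recent comparison.

Kogan and Parter [8] and Saha, Xu and Ye [9] use rectangular products to share work among sources in reachability and distance problems. Their sources do not compete for capacity.

We borrow several ideas.

- Bernstein, Blikstad, Saranurak and Tu [10] order nodes by an expander hierarchy and inspect long links rarely. Our hierarchy combines the top-down method of Pătraşcu and Thorup [11] with the cut-matching game [12], [13].
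- Bounding the number of link updates by a logarithmic barrier comes from [14], and moving labels along cuts from [15]. Detecting changed links through expanders comes from [16].
- Sampling violated constraints goes back to Clarkson [17]; see also Assadi [18]. Recovering witnesses from matrix products is classical [19].

## III. Design: Short Links and Long Links

### A. Rationale

We place the nodes on a line so that useful paths contain only about $n/w$ links of span $w$. Each commodity maintains node labels that estimate its distances. Short links are few, so every commodity holds all of them and updates them lazily.

A long link is initially held by no commodity. When labels begin to violate it, it is handed to a small sample of the violators. Each escalation leaves far fewer violators, and a link of span $w$ needs only about $n/w$ audits.

### B. Tools

**(T1)** A maximum flow and a minimum cut on $m$ edges with integer capacities at most $U$ can be computed in $m^{1+o(1)}\log U$ time [14]. The endpoints and values of a path decomposition take $O(m\log m)$ more time with dynamic trees [20].

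**(T2)** Fix $\alpha\in(0,1/2]$ such that a $W\times W^\alpha$ matrix and a $W^\alpha\times W$ matrix over the rationals can be multiplied in $W^{2+o(1)}$ operations. Uznański [21], extending OpenAI's bound for square matrices, proves that $\alpha=1/2$ is valid. The value $\alpha=0.32$ follows from [22].

**(T3)** Under adaptive edge insertions and deletions, the edges of an $n$-node graph can be kept partitioned into *pieces* of conductance at least $\phi=n^{-o(1)}$, in $n^{o(1)}$ amortized time per update. Each node lies in $O(\log n)$ pieces, and a piece only loses edges during its lifetime [23].

## IV. Traffic Engineering Model

### A. System Model and Notations

The network is a simple directed graph $G=(V,E)$ with capacities $c(e)$. A request $\rho=(i,o)$ asks for $d_\rho$ units of object $o$ at node $i$, from any nodes in the replica set $S_o$. Its set $\mathcal P_\rho$ of admissible paths is nonempty. Requests with $i\in S_o$ are served locally and removed. Capacities, demands and $N=\sum_{(i,o)}|S_o|$ are positive integers bounded by $n^{O(1)}$.

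Let $K$ be the smaller of the number of requested objects and the number of requesting nodes. Each of the $K$ commodities has a *root set* $S^k$, and each request has a *target set* $V_\rho$.

- When grouping by object, the root set is $S_o$ and the target set is $\{i\}$.
- When grouping by node, we reverse all links. The root set is $\{i\}$ and the target set is $S_o$.

We assume that $n$ is a large power of two and that $\epsilon$ lies between $1/n$ and a small constant. For smaller $\epsilon$, exact linear programming takes $\epsilon^{-O(1)}$ time. A ratio of $1+O(\epsilon)$ suffices, by rescaling $\epsilon$. We describe the algorithm in exact arithmetic. Rounding flow quantities to a fine inverse-polynomial grid, as (T1) requires, is absorbed by the slack in our estimates.

Table II. Notations.

| Notation | Definition |
|---|---|
| $\tilde O(\cdot)$ | Hides powers of $\log n$ and $1/\epsilon$ |
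| $\hat O(\cdot)$ | Also hides $n^{o(1)}$ |
| w.h.p. | With probability $1-n^{-C}$, for any desired constant $C$ |
| $\sigma$ | $\alpha/(1+\alpha)$, which is at most $1/3$ |
| $B$ | Largest power of two at most $n^\sigma$, so $B^3\le n$ |
| $W$ | $n/B$, so $B\le W^\alpha$ |
| $\zeta$ | $\epsilon^3/\ln n$ |

### B. Barrier Mode and Hybrid Mode

Both modes are instances of

$$\min_{x\ge0}\ \lambda\quad\text{s.t.}\quad b(e)+\sum_{P\ni e}x(P)\le\lambda c(e)\ \ \forall e,\qquad \sum_{P\in\mathcal P_\rho}x(P)\ge d_\rho\ \ \forall\rho, \tag{1}$$

where each request has its own path variables. The barrier mode has $b=0$, since its reserved fraction only rescales $\lambda$. In the hybrid mode, the background loads $b(e)$ are polynomially bounded nonnegative integers. A solution lists the nonzero link flows of each commodity and the amount delivered for each request at each target.

## V. Algorithm for Barrier Traffic Engineering

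We try all $\tilde O(1)$ relevant powers of $1+\epsilon$ as guesses for the optimum, cut off each run at the time bound proved below, and keep the best routing. After scaling capacities by the guess, it suffices to reach utilization $1+O(\epsilon)$ when the optimum is at most $1$.

### A. Ordering the Nodes

A link set $Y$ is *$\kappa$-linked* in a subgraph $H$ if there are vectors $g_y\ge0$ on $E(H)$, one for each $y\in Y$, such that:

- $g_y(y)\ge1$ and $\sum_y c(y)g_y\le\kappa c$;
- $g_y+g_{y'}$ dominates a unit flow from the tail of $y$ to the tail of $y'$.

**Lemma 1.** *Let $A$ consist of $t\ge1$ links of $H$ with capacities in $[c_0,2c_0)$. In $\hat O(|E(H)|)$ time we can find, w.h.p., one of the following:*

1. *an $O(\log^2n)$-linked set $Y\subseteq A$ with $|Y|\ge t/2$;*
2. *a node set $U$ such that the links of $A$ with tail in $U$, and those with tail outside $U$, each have capacity at least $c(\delta^+_H(U))+\Omega(c_0t/\log^2n)$.*

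*Proof.* The case $t=1$ is trivial. Otherwise drop a link if needed to make $t$ even, and regard each link as a terminal located at its tail.

We play $j=O(\log^2n)$ rounds. Each round bisects the terminals and computes a maximum flow in each direction, with supply or demand $c_0$ per terminal. If either flow falls short by more than $c_0t/(100j)$, its minimum cut gives outcome 2. Otherwise complete the two fractional matchings with fake entries. This gives a sparse doubly stochastic matrix $M$ supported across the bisection.

Let $P$ be the product of the matrices $(I+M)/2$ so far, and let $p_v$ be its column $v$ minus the uniform vector. Bisect at the median of $\xi_v=\langle g,p_v\rangle$ for a fresh Gaussian vector $g$. These values are computed by sparse products.

By convexity, the round lowers $\sum_v\|p_v\|^2$ by at least $\frac14\sum M_{uv}\|p_u-p_v\|^2$. W.h.p. this is at least $\Omega(1/\log n)$ times
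$$\sum M_{uv}(\xi_u-\xi_v)^2\ge\sum_v(\xi_v-\text{median})^2\ge\sum_v\xi_v^2,$$
where the last step uses $\sum_v\xi_v=0$. With constant probability, $\sum\xi_v^2\ge\frac12\sum\|p_v\|^2$. After $j$ rounds, all entries of $P$ are therefore at least $0.9/t$ w.h.p.

Summed over all starting terminals, walks that use a fake entry have mass at most $t/100$. Let $Y$ contain the terminals whose row and column each have fake mass at most $0.1$. Then $|Y|\ge0.8t$.

For $y,y'\in Y$, join the genuine walks from $y$ to the genuine walks into $y'$. This gives a flow of value at least $0.7$. Let $g_y$ be the indicator of $y$ plus twice the link usage of the genuine walks from and into $y$. Each round uses two feasible flows, so $\sum_y c(y)g_y\le(1+8j)c$. ∎

Given a node order, call a path *tame* if it crosses each gap between consecutive nodes at most $\Lambda$ times.

**Lemma 2.** *In $\hat O(n+m)$ time we can find, w.h.p., an order with the following property for some $\Lambda=\tilde O(1)$. For all positive link lengths $l$ there are lengths $l'\ge l$ with $\langle c,l'\rangle\le(1+3\epsilon)\langle c,l\rangle$ under which every shortest path is tame.*

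*Proof.* We recurse on strongly connected subgraphs $H$ with at least two nodes, starting from the strong components of $G$. Each carries a number $s\ge|V(H)|$ and a link set $X$ such that the strong components of $H-X$ have at most $s/2$ nodes. Initially, and whenever $X$ becomes empty, set $X=E(H)$ and $s=|V(H)|$.

Apply Lemma 1 to the factor-two capacity class of $X$ with the largest total capacity.

- In outcome 1, record $(H,Y)$ and recurse on the strong components of $H-Y$, restricting $X$ to each.
- In outcome 2, remove from $X$ the links with tail on the side that has fewer nodes, and then add $\delta_H^+(U)$. The invariant holds because no strong component of $H-X$ now straddles the cut.

Each step lowers $c(X)$ by an inverse-polylogarithmic fraction, and each restart at least halves $s$. The depth $h$ is thus polylogarithmic. Subgraphs at equal depth are disjoint, which gives the time bound.

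Order the strong components topologically at every level. Each recorded $H$ then occupies an interval, and every backward link lies in a recorded $Y$.

Let $\kappa=O(\log^2n)$ be the bound of Lemma 1 and put $\xi=\epsilon/(\kappa h)$. Define $(Ml)(y)=\xi\langle g_y,l\rangle$ on recorded links, and zero on other links. Then $\langle c,Ml\rangle\le\epsilon\langle c,l\rangle$. Set
$$l_0(e)=l(e)+\frac{\epsilon\langle c,l\rangle}{m\,c(e)},\qquad l'=\sum_{j\ge0}M^jl_0 .$$
The bound on $\langle c,l'\rangle$ follows. The numbers $r_y=\langle g_y,l'\rangle$ satisfy $l'(y)\ge\xi r_y$. They lie between $l_0(y)$ and $\kappa\langle c,l'\rangle/c(y)$, and so fall into $O(\log n)$ ranges $[r,2r)$.

Suppose an $l'$-shortest path has $j$ links of one $Y$ in one range. Between the first and last of their tails, its length is at least $(j-1)\xi r$ and at most $4r$. Hence $j\le1+4/\xi$. A gap lies inside at most $h$ recorded intervals, so the path crosses it backward $\tilde O(1)$ times. Forward and backward crossings alternate. ∎

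Let $\mathrm{dist}(\rho)$ be the least $l$-length of a tame admissible path. Pricing an optimal routing with $l'$ gives

$$\sum_\rho d_\rho\,\mathrm{dist}(\rho)\le(1+3\epsilon)\langle c,l\rangle. \tag{2}$$

### B. Proposed Approximation Algorithm

The algorithm *buys* capacity. When $u(e)$ units of link $e$ have been bought, its length and unit cost is
$$l(e)=(1+\epsilon)^{\lfloor u(e)/c(e)\rfloor}/c(e).$$
Let $\Phi$ be $m$ plus $\epsilon$ times the total payment. Summing a geometric series on each link gives $\langle c,l\rangle\le\Phi$.

The procedure Serve receives a distance $D$ and at most $B$ commodities, with node demands $d^k$ of totals $F_k$. It buys capacity and returns, for each $k$, a *far set* $Z^k$ and a flow of value $f_k$ from $S^k$ that delivers at most $d^k(v)$ at each node $v$. We will prove four properties.

- **(P1)** The flows load each link by at most $1+\epsilon$ times the amount bought in the call.
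- **(P2)** Afterwards, every tame path from $S^k$ to $Z^k$ has length at least $(1-4\epsilon)D$.
- **(P3)** $f_k\ge\epsilon\,d^k(V\setminus Z^k)-\zeta F_k$.
- **(P4)** The payment is at most $D\sum_k[(1+O(\epsilon))f_k+O(\zeta)F_k]$.

In Alg. 1, a request is *unfinished* while its remaining demand $d'_\rho$ exceeds $\epsilon d_\rho$. It is *open* if it also has a target that has not been declared far for its commodity in the current stage.

**Algorithm 1: Barrier mode**

1. Run $Q=\lceil\epsilon^{-2}\ln 2m\rceil$ phases. Begin each with $d'=d$ and $D=\min_e1/c(e)$.
2. Within a phase, run stages until all requests are finished, multiplying $D$ by $1+\epsilon$ after each stage.
3. Within a stage, repeat the following while some request is open.
   - Form $d^k$ by spreading each open $d'_\rho$ evenly over its targets not yet declared far.
   - Call Serve on the commodities with $d^k\ne0$, taking $B$ at a time.
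   - Credit the flow delivered at each node to its requests proportionally, and declare $Z^k$ far.
4. Return the accumulated flows divided by $(1-\epsilon)Q$.

### C. The Procedure Serve

Lengths are measured here in units of $D$.

*1) Arcs.* Cut the node order into blocks of $B$ nodes. Every ordered pair of distinct nodes in a block is an *arc* of *scale* $B$. Its *routes* are the paths inside the block that join the pair. Every link between blocks is an arc with itself as its only route. Its scale is the size of the smallest dyadic interval containing both ends.

Arcs of scale at most $W$ are *short*, and the others are *long*. There are at most $nW$ short arcs and at most $nw$ arcs of scale $w$. A tame path splits into routes of arcs, at most $\Lambda n/w$ of each scale $w$. Their scales therefore sum to at most $L=\Lambda n\log_2 2n$.

An arc $a$ of scale $w$ has a *price* $\pi_a$. It starts at $\epsilon w/L$ and rises by factors of $1+\epsilon$.

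*2) Parameters.* For a large constant $C$, put
$$\nu=\lceil C\log_2 n\rceil,\quad i^*=\lfloor\sqrt\nu\rfloor+1,\quad \gamma_i=(5\nu)^i,$$
$$\eta=\frac{\epsilon}{\gamma_{i^*+1}},\quad \beta=\frac{\epsilon\eta}{C\ln n},\quad\delta=\frac{\epsilon\phi}4 .$$
Let $T$ be the least power of two that is at least $20L/(\delta\beta\epsilon B)$. Then $1/\eta$, $1/\beta$ and $1/\delta$ are $\hat O(1)$, $T=\hat O(n/B)$, and $2BT\le2^\nu$.

Time runs from $0$ to $1$ in $T$ steps. Commodity $k$ has labels $y^k$, initially zero. In each step it chooses a set $X\subseteq V\setminus S^k$ and adds $1/T$ to the labels in $X$. For an arc $a=(u,v)$ and a time interval $I$, let $\Delta^k_a(I)$ be the change of $y^k(v)-y^k(u)$ during $I$.

*3) Guards.* A commodity holds an arc through at most one *guard*. A guard of age $|I|$, started at the beginning of $I$, has *tension* $z=\Delta^k_a(I)/\pi_a-|I|$. The $j$th guard started for commodity $k$ has weight $\mu=\zeta F_k/(Cj\ln n)$. There are polynomially many guards, so these weights sum to at most $\zeta F_k$. The *rate* of a guard is $\mu\psi'(z)/\pi_a$, where
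$$\psi'(z)=e^{z/\beta}\ \ (z\ge0),\qquad \psi'(z)=\frac{\beta}{\beta-z}\ \ (z<0).$$
Let $\psi$ be the antiderivative that vanishes at $-1-L/(\epsilon B)$, a lower bound on all tensions. Then $\psi\ge0$ on all tensions and $\psi(0)\le1$.

To *activate* $(k,a)$ is to give it a new guard, replacing any old one, unless it already has a guard with $z\ge0$. When $\pi_a$ rises, all guards of $a$ are replaced by new ones. Arcs of price at least $1$ have no guards.

*4) Stored rates.* Each guard stores a tension $\hat z$ and the corresponding rate $p$. Put $r=\delta(\beta+\max\{0,-\hat z\})/20$, and let $q$ be the power of two in $(r\pi_aT/2,\,r\pi_aT]$. The choice of $T$ gives $q\ge1$.

Bucket the guards of a commodity by direction in the order, by $q$, and by $\bar p$, which is $p$ rounded up to a power of two. Apply (T3) to each bucket. Let $\mathrm{in}(X)$ and $\mathrm{out}(X)$ be the total stored rates entering and leaving $X$, and define
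$$\mathrm{star}(X)=\sum_{\text{pieces}}\bar p\cdot\min\{\mathrm{vol}(X),\mathrm{vol}(V\setminus X)\},$$
with volumes taken in the piece. The conductance bound gives

$$\mathrm{in}+\mathrm{out}\le\mathrm{star}\le(2/\phi)(\mathrm{in}+\mathrm{out}). \tag{3}$$

A *look* at a guard computes $z$. If $|z-\hat z|>r$, it *refreshes* the guard by setting $\hat z=z$ and rebucketing it. We look at a guard:

- every $\lfloor\delta\beta T/20\rfloor$ steps;
- whenever it enters a piece;
- whenever one of its ends has been on the smaller-volume side of that piece for another $q$ steps, as recorded by one counter per node and piece.

Between looks, elapsed time moves $z$ by at most $r$, and at most $2q$ cut crossings move it by at most $2r$. Thus $|z-\hat z|\le4r$ throughout every step. Since $(\ln\psi')'(z)=1/(\beta+\max\{0,-z\})$, the true rate is always within $(1\pm\delta)p$.

*5) Stock.* In each step a guard uses $p/T$ units of its arc. Let $U$ be the total usage of $a$ at its current price, including the coming step. If less than $U$ has been bought at this price, we place an *order* to bring the amount to $(1+\epsilon)U$.

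An order buys along a shortest route, recomputed whenever a link length changes. If that route is longer than $\pi_a$, the order stops, $\pi_a$ rises, and the accounts of $a$ restart from zero. We repeat until all arcs are stocked.

**Algorithm 2: Serve**

1. Activate every short arc for every commodity.
2. Repeat $T$ times:
   - Stock the arcs.
   - For each $k$, raise the labels on a set $X\subseteq V\setminus S^k$ that maximizes
   $$d^k(X)-\mathrm{in}(X)+\mathrm{out}(X)-2\delta\,\mathrm{star}(X). \tag{4}$$
   - Perform the looks and the audits that are due.
3. For each $k$, compute a maximum flow from $S^k$ to the demands $d^k$. The capacity of an arc is $1+\epsilon$ times its total usage by $k$. Spread the flow on each arc proportionally over the routes bought for it.
4. Return these flows and the sets $Z^k=\{v:y^k(v)\ge1-\epsilon\}$.

### D. Auditing the Long Arcs

Fix a scale $w>W$, and let $\tau_w$ be the largest power of two at most $\eta\epsilon w/L$. A *window* is a dyadic time interval of length at least $\tau_w$. A *period* is a window of length exactly $\tau_w$. There are $\hat O(n/w)$ windows, of at most $\nu$ different lengths.

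The *excess* of $(k,a)$ over an interval $I$, at price $\pi$, is
$$\frac1\eta\left(\frac{\Delta^k_a(I)}{\pi}-|I|\right).$$
It is additive over intervals, and one period contributes at most $1$. A positive excess only grows if $\pi$ is lowered.

When a window $I$ ends, round the increase of each label over $I$ down to a multiple of $\eta\pi_a$. This changes the excess at the current price by less than $1$. The pair $(k,a)$ is *exposed at level $i$* in $I$ if the rounded excess is at least $\gamma_i$, for $0\le i\le i^*$. Let $\mathcal K_a(I,i)$ be the set of commodities so exposed.

Put $\theta=2^{-\sqrt\nu}$, $\theta'=\theta/(2\nu)$ and $\Gamma_i=2^\nu\theta^i$. Once the total number of level-$i$ exposures of $a$ exceeds $\Gamma_i$ for some $i$, we *promote* $a$: it is activated for all commodities and never audited again. The cap $\Gamma_0$ cannot be exceeded, while $\Gamma_{i^*}<1$.

An arc that is not promoted is activated for a sample of each set $\mathcal K_a=\mathcal K_a(I,i)$. Every window and level uses fresh randomness. Put $g=w/W$.

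*Large sets, $|\mathcal K_a|>g$.* Pick each member independently with probability $\min\{1,A/(\theta'\Gamma_i)\}$, for a sufficiently large $A=\tilde O(1)$.

*Small sets, $1\le|\mathcal K_a|\le g$.* Treat each size range $[s,2s)$ separately, where $s$ is a power of two. Perform $J=\lceil C\log^2n/\theta'\rceil$ repetitions. Each draws a random map $h:V\to[2g]$ and independent coins of success probability $1/s$, indexed by commodity, node, side and hash value. For $a=(u,v)$, pick $k\in\mathcal K_a$ if coin $(k,u,\mathrm{tail},h(v))$ or coin $(k,v,\mathrm{head},h(u))$ succeeds. Sharing coins in this way lets matrix products find the picks.

### E. Correctness and Approximation

*1) The potential.* Fix a commodity and omit its index. Let $\Psi=\sum\mu\psi(z)$ over its current guards. In step $t$, let $X_t$ be the chosen set, let $M_t\ge0$ be the maximum of (4), and let $C_t=\sum\pi_ap$. By the mean value theorem and (3), the step changes $T\Psi$ by at most
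$$(1+\delta)\mathrm{in}(X_t)-(1-\delta)\mathrm{out}(X_t)-(1-\delta)C_t\le d(X_t)-M_t-\delta\,\mathrm{star}(X_t)-(1-\epsilon)C_t .$$
New guards add at most $\zeta F$ to $\Psi$ in total, and removals cannot increase it. Summing over the steps so far, we have at all times

$$\Psi+\frac1T\sum_t\big[M_t+\delta\,\mathrm{star}(X_t)+(1-\epsilon)C_t\big]\le\langle d,y\rangle+\zeta F\le2F. \tag{5}$$

Every guard therefore has $\mu\psi(z)\le2F$. Since $F/(\mu\beta)\le n^{O(1)}$, this gives $z\le O(\beta\log n)\le\epsilon\eta/2$.

Suppose $(k,a)$ is activated at the start of an interval $I$. At each successive price $\pi<1$, its tension starts nonnegative, can jump only upward, and stays at most $\epsilon\eta/2$. That stretch adds to $\Delta^k_a(I)$ at most $\pi$ times its duration, plus $\pi\epsilon\eta/2$. The same bound is trivial for $\pi\ge1$. Summing over the geometric sequence of prices gives:

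**(G)** *If $(k,a)$ is activated at the start of $I$, its excess over $I$, at the price in force at the end of $I$, is at most $1$.*

*2) Proof of (P2).* We claim that at the final prices every arc satisfies $\Delta^k_a([0,1])\le(1+\epsilon)\pi_a$. For short arcs this follows from (G).

For a long arc, let $t$ be its promotion time, or $1$ if it is never promoted. The interval $[0,t-\tau_w]$ is a union of at most $\nu$ windows with no exposure at level $i^*$. Each has excess below $\gamma_{i^*}+1$. The next period adds at most $1$, and so does $[t,1]$ by (G). The total is at most $\gamma_{i^*+1}=\epsilon/\eta$, which proves the claim.

A price rises only when it is below the length of every route. For a tame path $P$ from $S^k$ to $v\in Z^k$, summing over its arcs gives
$$1-\epsilon\le y^k(v)\le(1+\epsilon)\sum_a\pi_a\le(1+\epsilon)\big(\epsilon+(1+\epsilon)l(P)\big).$$
Hence $l(P)\ge1-4\epsilon$.

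*3) Proof of (P1), (P3) and (P4).* Usage never exceeds purchases, which gives (P1).

By (3), $M_t\ge d(X)-(1+\epsilon)\mathrm{in}(X)$ for every $X\subseteq V\setminus S^k$. Let bars denote averages over the $T$ steps. Averaging and applying max-flow min-cut gives $f\ge F-\overline M$. With (5),

$$f\ge F-\langle d,y\rangle+(1-\epsilon)\overline C-\zeta F\ge\epsilon\,d(V\setminus Z)+(1-\epsilon)\overline C-\zeta F. \tag{6}$$

This proves (P3), and also $\overline C\le(f+\zeta F)/(1-\epsilon)$.

A true rate starts at $\mu/\pi_a$ and grows by a factor of at most $1+\epsilon$ per step. The usage planned for a guard in any step is thus at most $2\mu/\pi_a$ plus $4\epsilon$ times its past usage. Apply this to the last order at each price. The amount bought at that price is at most $1+O(\epsilon)$ times the actual usage, plus $O(\sum\mu/\pi_a)$ over the guards of that arc and price. Each unit costs at most $\pi_a$. The payment is therefore at most $\sum_k[(1+O(\epsilon))\overline C_k+O(\zeta)F_k]$, and (P4) follows.

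*4) The outer loop.* Within a stage, let $\Xi_k=\sum d'_\rho H_{t_\rho}$ over the open requests of commodity $k$. Here $t_\rho$ counts the targets not declared far, and $H_t$ is the harmonic number. Then $F_k\le\Xi_k\le H_nF_k$.

Since $H_t-H_{t-j}\ge j/t$, a call lowers $\Xi_k$ by at least $\max\{f_k,d^k(Z^k)\}$. By (P3), this is at least $\epsilon F_k/3$. A stage thus has $\tilde O(1)$ iterations. Its totals $F_k$ sum to at most $3H_n/\epsilon$ times the demand unfinished at its start.

By (P2), a request unfinished at the start of stage $D$ has $\mathrm{dist}(\rho)\ge(1-5\epsilon)D$. Over a phase, the first term of (P4) therefore charges it at most $(1+O(\epsilon))d_\rho\mathrm{dist}(\rho)$, at the current lengths. The second term charges it $O(\epsilon^2)Dd_\rho$ per stage, which sums to $O(\epsilon)d_\rho\mathrm{dist}(\rho)$. By (2), after any call in a phase that began with $\Phi_0$,
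$$\Phi-\Phi_0\le\epsilon(1+O(\epsilon))\Phi .$$
Hence $c(e)l(e)\le\Phi\le m\,e^{(1+O(\epsilon))\epsilon Q}$ throughout, and so $u(e)\le(1+O(\epsilon))Qc(e)$. Also $D\le n^{O(1/\epsilon)}$, so a phase has $\tilde O(1)$ stages. Every request receives at least $(1-\epsilon)Qd_\rho$ units. With (P1), we have proved the following.

**Theorem 1.** *Suppose the optimum is at most $1$ and the order satisfies Lemma 2. Then Alg. 1 meets all demands with utilization $1+O(\epsilon)$. It makes $\tilde O(\lceil K/B\rceil)$ calls to Serve, and each link changes length $\tilde O(1)$ times.*

### F. Promotions and Running Time

A promotion costs $B$ activations, so we must show that promotions are rare.

Let $I'\subseteq I$ be windows. An exposure of $(k,a)$ in $I'$ *escapes in $I$* if the excess from the end of $I'$ to the end of $I$ exceeds $1$, at the price in force when $I$ ends. By (G), a picked commodity never escapes.

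**Lemma 3.** *If $(k,a)$ is exposed at level $i+1$ in $I$, then it has a level-$i$ exposure in some $I'\subseteq I$ that escapes in $I$.*

*Proof.* Use the price at the end of $I$. Take the shortest prefix of $I$, in whole periods, with excess at least $\nu(\gamma_i+1)$. It is a union of at most $\nu$ windows. One of them, $I'$, has excess at least $\gamma_i+1$, so the pair was exposed there at level $i$.

The prefix ending with $I'$ has excess at most $\nu(\gamma_i+1)+1$. All of $I$ has excess above $\gamma_{i+1}-1\ge\nu(\gamma_i+1)+2$. The remainder therefore has excess above $1$. ∎

Future labels depend on the coins, so the next lemma covers all labels at once.

**Lemma 4.** *Fix a window, a level and a size range $[s,2s)$ of small sets. W.h.p. the following holds for all vectors $x^k\in\{0,\dots,T\}^V$ and all thresholds $t$. At most $4Bn\log_2(2n)/\theta'$ arcs $a=(u,v)$ have a set*
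$$\mathcal K'_a=\{k\in\mathcal K_a:x^k(v)-x^k(u)>t\}$$
*of size at least $\theta's$ that contains no picked commodity.*

*Proof.* Condition on the past, which fixes the sets $\mathcal K_a$. When at most $g$ nodes are hashed in turn, each receives a new value with probability at least $1/2$. By Chernoff and union bounds, w.h.p. every set $Y$ of at most $g$ nodes satisfies

$$\sum_{\text{repetitions}}|h(Y)|\ge J|Y|/4. \tag{7}$$

Fix such maps, write $\ell=\log_2 2n$, and suppose that the conclusion fails.

Let $\mathcal E$ be the set of pairs $(k,a)$ with $a$ an offending arc and $k\in\mathcal K'_a$. View $(k,(u,v))$ as an edge between the points $(k,u,\mathrm{tail})$ and $(k,v,\mathrm{head})$, and assign it to an end of smaller degree. For some power of two $d$, at least $|\mathcal E|/\ell$ edges are assigned to points of degree in $[d,2d)$. Call these edges *selected*.

There are at most $2Bn$ points and $|\mathcal E|>4Bn\ell s$, so $d\ge s$. Put $\tau=|\mathcal E|/d$. At most $2\tau$ points have degree at least $d$, and they include both ends of every selected edge.

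Keep each offending arc independently with probability $s/(4d)$. Let $R$ be the number kept, so $\mathbb E R\le\tau/(4\theta')$. For each point, count the kept selected edges assigned to it, truncated at $s$, and let $S$ be the sum of these counts. Before truncation each count has mean at most $s/2$. By Markov's inequality, truncation retains at least half of that mean. Hence $\mathbb E S\ge s\tau/(8\ell)$, and some outcome satisfies
$$S\ge\frac{s\theta'}{16\ell}(\tau+R).$$

For this outcome, list the kept arcs and the points of degree at least $d$ with their $x$-values. The list has $j$ items, where $1\le j\le2\tau+R$. We may take $t$ to be an integer with $|t|\le T+1$, so there are $n^{O(j)}$ choices of list and threshold.

The list and threshold determine a set of pairs $(k,a)$: those with $k\in\mathcal K_a$ whose arc and two points are listed and whose difference exceeds $t$. None of these pairs was picked. By (7), they involve at least $JS/4\ge Js\theta'j/(128\ell)$ distinct coins. For a fixed list, that many coins all fail with probability at most $\exp(-J\theta'j/(128\ell))$. The choice of $J$ permits a union bound over all lists. ∎

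**Lemma 5.** *W.h.p. only $\hat O(Bn\cdot n/w)$ arcs of scale $w$ are promoted.*

*Proof.* We first set aside two kinds of exceptional arcs.

An arc is of the first kind if some small set $\mathcal K_a(I',i)$ has at least a $\theta'$ fraction escaping in one window $I$. Apply Lemma 4 with $x^k$ equal to $T$ times the label increase between the ends of $I'$ and $I$, and with one threshold per price. Summing over windows, levels and size ranges gives $\hat O(Bn\cdot n/w)$ such arcs.

An arc is of the second kind if, at some level $i$, at least $\theta'\Gamma_i$ of its exposures in large sets before promotion escape. To count these arcs, draw all coins for large sets in advance. The labels at the ends of periods have $\exp(\hat O(Bn\cdot n/w))$ possible histories, and the price of one arc has $\exp(\tilde O(1))$ histories. The two histories determine the arc's exposures, escapes and promotion time.

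Fix a label history. For an arc to be of the second kind, some price history must name at least $\theta'\Gamma_i$ level-$i$ coins that all fail. This has probability at most $\exp(\tilde O(1)-A)\le n^{-3}$, independently across arcs. So it happens to $j$ arcs with probability at most $n^{-j}$. A union bound over label histories gives $j=\hat O(Bn\cdot n/w)$.

Now let $a$ be promoted, and let $i+1$ be the lowest level whose cap is exceeded. By Lemma 3, there are more than $\Gamma_{i+1}=2\nu\theta'\Gamma_i$ triples $(k,I',I)$ in which a level-$i$ exposure in $I'$ escapes in $I$. Each $I'$ ends before its $I$, so sampling took place there.

The arc has at most $\Gamma_i$ level-$i$ exposures, and each $I'$ lies in at most $\nu$ windows. If $a$ were not exceptional, small sets and large sets would each contribute at most $\nu\theta'\Gamma_i$ triples. This is a contradiction. ∎

We can now total the cost of one call.

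*1) Counting exposures.* Fix a scale, a window $I$, a level and a price. The rounded label increases take $O(|I|/\tau_w)$ values. For one value at the tail, the exposed pairs $(u,v)$ of each commodity form a rectangle. On a $W\times W$ tile, the sum of these rectangles over commodities is a $W\times B\times W$ product, which costs $\hat O(W^2)$ by (T2). All tiles of the scale cost $\hat O(nw)$. Since $\sum_I|I|/\tau_w=\hat O(n/w)$, all sizes $|\mathcal K_a|$ are found in $\hat O(n^2)$ time.

*2) Sampling small sets.* For tail coins, form the tiles from heads with a common hash value. W.h.p. each dyadic interval of $w$ nodes has $O(W)$ such heads. Within a tile the coin depends only on $(k,u)$, so it can be included in the left matrix. Head coins are symmetric.

In one repetition an arc has $O(\log n)$ picks w.h.p. Weighting commodity $k$ by $k^j$, for $j=0,\dots,O(\log n)$, gives their power sums. Newton's identities and integer root finding recover the picks in polylogarithmic time. The total is again $\hat O(n^2)$.

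*3) Sampling large sets.* Generate the successful coins among all $B$ commodities and test membership directly. W.h.p. this costs $\hat O(1+B/\Gamma_i)$ per set. An arc has at most $\Gamma_i/g$ large sets at level $i$, and $B/g=n/w$. Each arc therefore costs $\hat O(n/w)$, for a total of $\hat O(n^2)$.

*4) Guards.* Short arcs cause at most $BnW=n^2$ activations. Sampling causes $\hat O(n^2)$, and promotions cause $\hat O(nB^3)$ by Lemma 5. A price rises $\tilde O(1)$ times. If commodity $k$ starts $J_k$ guards, then $\sum_kJ_k=\hat O(n^2)$.

Every guard of commodity $k$ satisfies
$$pq\ge\mu\beta\delta T/40\ge TF_k/\hat O(J_k).$$
Degrees in a piece only fall. By (5), the number of looks triggered by counters is therefore at most
$$\sum_t\sum_{\text{pieces}}\frac{\min\{\mathrm{vol}(X_t),\mathrm{vol}(V\setminus X_t)\}}{q}\le\frac{\hat O(J_k)}{TF_k}\sum_t\mathrm{star}(X_t)=\hat O(J_k).$$

A refresh requires either elapsed time at least $\delta\beta/40$ or at least $q/2$ crossings since the previous refresh. The same sum bounds the second case, so there are $\hat O(J_k)$ refreshes. Only starts, removals and refreshes update (T3). Its running time, and the looks that it causes, are thus $\hat O(J_k)$, as are the periodic looks.

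*5) Cuts.* Replace each piece by a star with a new center and with edge weights $\bar p$ times the degrees. Maximizing (4) is then a minimum cut problem with $\tilde O(n)$ edges. All $BT$ cuts cost $\hat O(n^2)$.

*6) Purchases and output.* A priority queue holds the step at which each arc runs out of stock. A completed order multiplies the stock by at least $1+\epsilon$, within a polynomial range, so each arc places $\tilde O(1)$ orders.

By Theorem 1, arcs inside blocks need $\tilde O(nB)$ shortest-route computations in all, each costing $\tilde O(B^2)$. Expanding these routes costs $\tilde O(nB^2)$ per commodity. Both totals are $\tilde O(nB^3)$. The final maximum flows cost $\hat O(Bn+\sum_kJ_k)$.

Since $B^3\le n$, a call takes $\hat O(n^2)$ time. Outside the calls, Alg. 1 spends $\tilde O(N+Kn)$ time. Combining this with Theorem 1 gives the main result.

**Theorem 2.** *Consider a directed network with polynomially bounded integer data as in Section IV, and let $\alpha$ satisfy (T2). W.h.p. an explicit $(1+\epsilon)$-approximate solution of the barrier problem can be computed in time*
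$$\left(n^2+Kn^{2-\alpha/(1+\alpha)}+N\right)n^{o(1)}\epsilon^{-O(1)}.$$
*For $\alpha=1/2$ the middle term is $Kn^{5/3}$, which is at most $n^2$ when $K\le n^{1/3}$. For $\alpha=0.32$ it is at most $n^2$ when $K\le n^{0.24}$.*

## VI. Algorithm for Hybrid Traffic Engineering

Let $\lambda^*$ be the optimum of (1) with background traffic, so $\lambda^*\ge\max_e b(e)/c(e)$. Try the $\tilde O(1)$ relevant powers $\lambda$ of $1+\epsilon$ that are at least $(1+\epsilon)\max_e b(e)/c(e)$. For each, solve the barrier problem with capacities $c'=\lambda c-b$, and keep the routing with the best true utilization.

These capacities are at least $\epsilon\lambda c/2$. They can therefore be scaled and rounded to polynomially bounded integers at a loss of $1+\epsilon$.

One guess lies in $[(1+\epsilon)\lambda^*,(1+\epsilon)^2\lambda^*]$. Its barrier optimum is at most $1$, so the resulting load on each link is at most
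$$b+(1+O(\epsilon))(\lambda c-b)\le(1+O(\epsilon))\lambda^*c .$$

**Theorem 3.** *Under the assumptions of Theorem 2, with polynomially bounded integer background loads, a $(1+\epsilon)$-approximate solution of the hybrid problem can be computed w.h.p. within the same time bound.*

## VII. Concluding Remarks

On dense directed networks with polynomially bounded data and at fixed accuracy, routing $n^{1/3}$ commodities costs little more than reading the input. The result is asymptotic. We have not implemented it, and we have not optimized the power of $1/\epsilon$.

Two questions remain. Multi-source reachability takes $n^{2+o(1)}$ time for up to $n^{1/2}$ sources [8], [21], and we do not know whether flows can reach that range. We also do not know whether the present range is compatible with a $1/\epsilon$ dependence on accuracy.
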